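# A Short Proof of Strong Convergence of a Hybrid Iterative Method for Equilibrium and Common Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract :** We give a short proof of Rodjanadid's strong convergence theorem for a hybrid method that finds a common solution of a generalized mixed equilibrium problem, a system of generalized equilibrium problems and finitely many nonexpansive fixed point problems. As in that theorem, the bifunctions are monotone, the equilibrium operators are inverse strongly monotone, a common solution exists, and the iteration is assumed to be defined. An elementary penalty inequality reduces the convergence to a linear recursion that is solved explicitly. The proof needs no preliminary boundedness estimate, asymptotic regularity, case distinction or auxiliary lemma on real sequences. Several of the original conditions on the parameters are not used.

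**Keywords :** generalized mixed equilibrium problem; nonexpansive mapping; variational inequality; hybrid iterative method; penalty inequality.

**2010 Mathematics Subject Classification :** 49J40; 47H09; 47J20.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $D:C\to H$ is *nonexpansive* if it is $1$-Lipschitzian, and $Fix(D)$ is its fixed point set. For $\eta,\zeta>0$, we call $D$

- (i) *$\eta$-strongly monotone* if $\langle Dx-Dy,x-y\rangle\ge\eta\|x-y\|^2$ on $C\times C$;
- (ii) *$\zeta$-inverse strongly monotone* if $\langle Dx-Dy,x-y\rangle\ge\zeta\|Dx-Dy\|^2$ on $C\times C$.

Given $\Phi:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $A:C\to H$, the generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C$ with
$$\Phi(x,w)+\varphi(w)-\varphi(x)+\langle Ax,w-x\rangle\ge0,\qquad\forall w\in C.\tag{1.1}$$
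We write $\Omega$ for its solution set. Taking $A=0$ and $\varphi=0$ gives the classical equilibrium problem, and taking $\Phi=0$ and $\varphi=0$ gives a variational inequality. Jeong [2] studied the system in $(\bar x,\bar y)\in C\times C$
$$\begin{cases}G_1(\bar x,w)+\langle F_1\bar y,w-\bar x\rangle+\frac1{\mu_1}\langle\bar x-\bar y,w-\bar x\rangle\ge0,&\forall w\in C,\\ G_2(\bar y,w)+\langle F_2\bar x,w-\bar y\rangle+\frac1{\mu_2}\langle\bar y-\bar x,w-\bar y\rangle\ge0,&\forall w\in C.\end{cases}\tag{1.2}$$

Building on Yamada [3] and on Ceng, Guu and Yao [4], Rodjanadid [5, Theorem 3.1] proved strong convergence of the scheme (3.1) below to a common solution of (1.1), (1.2) and a finite family of fixed point problems. That proof establishes boundedness, obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [6], shows that several residuals vanish, identifies the weak cluster points, and finishes with Xu's lemma [7].

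The shortest earlier approach that we know for such schemes is the theory of strongly quasi-nonexpansive sequences; see Hirstoaga [8], Cegielski and Zalas [9], and especially Aoyama and Kohsaka [10]. It already avoids conditions on differences of consecutive parameters. The proofs of this kind known to us first establish boundedness. They then handle the possible non-monotonicity of $\|x_n-x^*\|$ by a case distinction or by a lemma on subsequences, such as those of Maingé [11] and of Saejung and Yotkaew [12]. A recent finite-dimensional example is [13, Lemma 3.1].

In this paper both stages are replaced by one inequality, Lemma 2.3, which does not involve the iteration. It shows that, for each small $\varepsilon>0$ and *all* large $n$,
$$(1+\sigma\alpha_n)\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2+2\varepsilon\alpha_n,$$
where $\sigma>0$ is fixed. Convergence follows at once. Beyond basic Hilbert space facts and the contraction principle, we quote only the existence and uniqueness of the resolvents that appear in the statement of the theorem.

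Lemma 2.3 has precedents. On bounded sets it expresses the familiar fact that approximate fixed points almost satisfy the limiting variational inequality, which is central in proof mining [14]. Its form and proof imitate Ehrling's lemma. Absorbing a linear term into a penalty is also the mechanism of [15, 16], where a summability condition is assumed for the purpose. Our contribution is to use a global form of the inequality, evaluated at the new iterate $x_{n+1}$. This removes the boundedness step and all analysis of subsequences of the iterates.

## 2 Preliminaries

The metric projection $P_S$ onto a nonempty closed convex set $S$ is nonexpansive, and $p=P_Sx$ if and only if $p\in S$ and $\langle x-p,w-p\rangle\le0$ for all $w\in S$. We consider bifunctions $\Theta:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$,

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
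- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([17]; [18, Lemma 2.12])**.** *If $\Theta$ satisfies (A1)–(A4), $r>0$ and $x\in H$, then there is exactly one $u\in C$, denoted by $T_r^\Theta x$, such that $\Theta(u,w)+\frac1r\langle w-u,u-x\rangle\ge0$ for all $w\in C$.*

If $\Phi$ satisfies (A1)–(A4) and $\varphi$ is convex and lower semicontinuous, then $\Theta(x,y)=\Phi(x,y)+\varphi(y)-\varphi(x)$ also satisfies (A1)–(A4) (cf. [19]). Its resolvent is written $T_r^{(\Phi,\varphi)}$.

The next lemma contains two standard estimates for forward–backward steps (cf. [20]), which we prove for completeness.

**Lemma 2.2.** *Let $\Theta$ satisfy (A1)–(A4), let $D:C\to H$ be $\zeta$-inverse strongly monotone, and put $J_r=T_r^\Theta(I-rD)$. For $x,y\in C$ and $0<s\le r<2\zeta$,*

*(i)* $\|J_rx-J_ry\|^2\le\|x-y\|^2-\big(1-\frac r{2\zeta}\big)\|(x-J_rx)-(y-J_ry)\|^2$;

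*(ii)* $\|x-J_sx\|\le2\|x-J_rx\|$.

*Proof.* The point $u=J_rx$ is characterized by
$$\Theta(u,w)+\langle Dx,w-u\rangle+\tfrac1r\langle w-u,u-x\rangle\ge0,\qquad\forall w\in C.\tag{2.1}$$
Let $v=J_sy$. Test (2.1) at $v$, test the corresponding inequality for $v$ at $u$, and add. By (A2),
$$\Big\langle\frac{x-u}r-\frac{y-v}s,\,u-v\Big\rangle\ge\langle Dx-Dy,u-v\rangle.\tag{2.2}$$

(i) Take $s=r$, $h=(x-u)-(y-v)$ and $k=Dx-Dy$. Since $u-v=(x-y)-h$, (2.2) gives
$$\|x-y\|^2-\|u-v\|^2=\|h\|^2+2\langle h,u-v\rangle\ge\|h\|^2+2r\big(\zeta\|k\|^2-\|k\|\|h\|\big)\ge\Big(1-\frac r{2\zeta}\Big)\|h\|^2.$$

(ii) Take $y=x$, $h=x-u$ and $k=x-v$. Then (2.2) reads $\langle\frac srh-k,k-h\rangle\ge0$. Hence $\|k\|^2\le(1+\frac sr)\langle h,k\rangle\le2\|h\|\|k\|$. □

**Lemma 2.3** (Penalty inequality)**.** *Let $Q_1,\dots,Q_m:C\to H$ be nonexpansive with $\Delta=\bigcap_jFix(Q_j)\ne\emptyset$, and put $R(x)=\max_j\|x-Q_jx\|$. Then $\Delta$ is closed and convex. Suppose that $p\in\Delta$ and $q\in H$ satisfy $\langle q,p-w\rangle\le0$ for all $w\in\Delta$. Then for every $\varepsilon>0$ there is $M>0$ such that*
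$$\langle q,p-x\rangle\le\varepsilon+\varepsilon\|x-p\|^2+MR(x)^2,\qquad\forall x\in C.\tag{2.3}$$

*Proof.* A point $w\in C$ lies in $\Delta$ exactly when $\|Q_jy-w\|^2\le\|y-w\|^2$ for all $j$ and all $y\in C$; for the converse direction take $y=w$. These inequalities are affine in $w$, so $\Delta$ is closed and convex.

If (2.3) fails for every $M$, there are points $w_k\in C$ with
$$\langle q,p-w_k\rangle>\varepsilon+\varepsilon\|w_k-p\|^2+kR(w_k)^2,\qquad k\ge1.$$
By the Cauchy–Schwarz inequality $\|w_k-p\|\le\|q\|/\varepsilon$, and therefore $R(w_k)\to0$. Pass to a subsequence converging weakly to some $w\in C$. Then $\langle q,p-w\rangle\ge\varepsilon$. On the other hand, $\|w_k-Q_jw\|\le R(w_k)+\|w_k-w\|$, so
$$\|w-Q_jw\|^2=\lim_k\big(\|w_k-Q_jw\|^2-\|w_k-w\|^2\big)\le0$$
for each $j$. Thus $w\in\Delta$, contradicting the assumption on $q$. □

Finally, we fix the notation of the scheme. The $K$-mapping [21] generated by $T_1,\dots,T_N$ and $\lambda_{n,1},\dots,\lambda_{n,N}$ is $K_n=U_{n,N}$, where
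$$U_{n,0}=I,\qquad U_{n,i}=\lambda_{n,i}T_iU_{n,i-1}+(1-\lambda_{n,i})U_{n,i-1}.$$
We also put
$$\Gamma=T_{\mu_1}^{G_1}(I-\mu_1F_1)\,T_{\mu_2}^{G_2}(I-\mu_2F_2),\qquad O=Fix(\Gamma).$$

## 3 Main Results

The mappings below are defined only on $C$. To say that sequences are *generated by* (3.1), as in [5], therefore includes the requirement that $x_n$ and $U_{n,i}y_n$ belong to $C$. This is automatic when $C=H$; see also Remark 3.3.

**Theorem 3.1.** *Let $\Phi,G_1,G_2$ satisfy (A1)–(A4), and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $A,F_1,F_2:C\to H$ be inverse strongly monotone with constants $\delta,\zeta_1,\zeta_2$, and let $\mu_j\in(0,2\zeta_j)$ for $j=1,2$. Let $T_1,\dots,T_N:C\to H$ be nonexpansive, with*
$$\Delta=\bigcap_{i=1}^NFix(T_i)\cap\Omega\cap O\ne\emptyset.$$
*Let $F:C\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, let $f:C\to H$ be $\rho$-Lipschitzian, and let $\mu,\gamma>0$ satisfy $\gamma\rho<\mu\eta$. Suppose that $\alpha_n\in(0,1)$, $\beta_n\in[0,1)$, $r_n>0$ and $\lambda_{n,i}\in[a,b]\subset(0,1)$, and that*

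- *(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- *(ii) $\limsup_n\beta_n<1$;*
- *(iii) $0<\liminf_nr_n\le\limsup_nr_n<2\delta$.*

*Let $\{x_n\},\{u_n\},\{y_n\}$ be generated from $x_1\in C$ by*
$$\begin{cases}u_n=T_{r_n}^{(\Phi,\varphi)}(x_n-r_nAx_n),\\ y_n=\Gamma u_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)K_ny_n.\end{cases}\tag{3.1}$$
*Then all three sequences converge strongly to the unique point $x^*=P_\Delta(I-\mu F+\gamma f)x^*$, which is the unique solution in $\Delta$ of*
$$\langle(\mu F-\gamma f)x^*,x^*-x\rangle\le0,\qquad\forall x\in\Delta.\tag{3.2}$$
*Moreover, $(x^*,y^*)$ solves (1.2), where $y^*=T_{\mu_2}^{G_2}(x^*-\mu_2F_2x^*)$.*

*Proof.* After discarding finitely many indices, we may assume that $r_n\in[s,t]\subset(0,2\delta)$ and $\beta_n\le\beta<1$ for all $n$. Put $J_r=T_r^{(\Phi,\varphi)}(I-rA)$. By (2.1), $Fix(J_r)=\Omega$ for every $r>0$.

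Apply Lemma 2.2(i) to the two factors of $\Gamma$ and use $\|h_1+h_2\|^2\le2\|h_1\|^2+2\|h_2\|^2$. This gives
$$\|\Gamma x-\Gamma y\|^2\le\|x-y\|^2-c_1\|(x-\Gamma x)-(y-\Gamma y)\|^2,\qquad c_1=\tfrac12\min_{j=1,2}\Big(1-\frac{\mu_j}{2\zeta_j}\Big).\tag{3.3}$$
Thus $\Delta$ is the common fixed point set of the nonexpansive mappings $J_s,\Gamma,T_1,\dots,T_N$. We use Lemma 2.3, and its function $R$, for this family.

The operator $B=\mu F-\gamma f$ is $\sigma$-strongly monotone and $\ell$-Lipschitzian, where $\sigma=\mu\eta-\gamma\rho>0$ and $\ell=\mu\kappa+\gamma\rho$. For every $\theta>0$, the solutions of (3.2) in $\Delta$ are the fixed points of $P_\Delta(I-\theta B)$. This mapping is a contraction of $\Delta$ for small $\theta$, since $1-2\theta\sigma+\theta^2\ell^2<1$. Hence $x^*$ exists and is unique.

Since $x^*\in O$, we have $x^*=T_{\mu_1}^{G_1}(y^*-\mu_1F_1y^*)$. By (2.1), this equation and the definition of $y^*$ are the two lines of (1.2).

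It remains to prove convergence. Write $d_n=\|x_n-x^*\|$. For a given $n$, set
$$v_i=U_{n,i}y_n\ \ (0\le i\le N),\qquad z=\beta_nx_n+(1-\beta_n)v_N,\qquad g=\mu Fv_N-\gamma f(x_n),$$
so that $v_0=y_n$ and $x_{n+1}=z-\alpha_ng$. Let $e_n$ be the largest of the numbers
$$\|x_n-u_n\|,\qquad\|u_n-y_n\|,\qquad\|v_{i-1}-T_iv_{i-1}\|\ \ (1\le i\le N),\qquad\|z-x_{n+1}\|.$$

**Step 1.** *There is $c>0$, independent of $n$, such that*
$$d_{n+1}^2\le d_n^2-ce_n^2-2\alpha_n\langle g,x_{n+1}-x^*\rangle.\tag{3.4}$$

Put $c_0=\min\{1-\frac t{2\delta},\,c_1,\,a(1-b)\}$. Lemma 2.2(i), inequality (3.3), and the identity $\|(1-\lambda)h+\lambda k\|^2=(1-\lambda)\|h\|^2+\lambda\|k\|^2-\lambda(1-\lambda)\|h-k\|^2$ give, respectively,
$$\begin{aligned}\|u_n-x^*\|^2&\le d_n^2-c_0\|x_n-u_n\|^2,\\ \|y_n-x^*\|^2&\le\|u_n-x^*\|^2-c_0\|u_n-y_n\|^2,\\ \|v_i-x^*\|^2&\le\|v_{i-1}-x^*\|^2-c_0\|v_{i-1}-T_iv_{i-1}\|^2\qquad(1\le i\le N).\end{aligned}\tag{3.5}$$
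Add these inequalities and insert the result in $\|z-x^*\|^2\le\beta_nd_n^2+(1-\beta_n)\|v_N-x^*\|^2$. Since $z-x_{n+1}=\alpha_ng$, we also have
$$d_{n+1}^2=\|z-x^*\|^2-\|z-x_{n+1}\|^2-2\alpha_n\langle g,x_{n+1}-x^*\rangle.\tag{3.6}$$
Together these yield (3.4) with $c=(1-\beta)c_0<1$.

**Step 2.** *There is $L>0$, independent of $n$, such that*
$$R(x_{n+1})\le Le_n,\qquad\|g-Bx_{n+1}\|\le Le_n.\tag{3.7}$$

Consecutive points of the list $x_n,u_n,v_0,\dots,v_N$ are at most $e_n$ apart. The point $z$ lies in their convex hull, and $\|x_{n+1}-z\|\le e_n$. Hence $x_{n+1}$ is within $(N+3)e_n$ of every point of the list. In particular, $\|g-Bx_{n+1}\|\le\ell(N+3)e_n$.

For each of the pairs $(Q,v)=(J_s,x_n)$, $(\Gamma,u_n)$, $(T_i,v_{i-1})$ we have $\|v-Qv\|\le2e_n$, using Lemma 2.2(ii) for the first pair. Therefore
$$\|x_{n+1}-Qx_{n+1}\|\le2\|x_{n+1}-v\|+\|v-Qv\|\le(2N+8)e_n.$$
This proves (3.7).

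**Step 3.** *We show that $d_n\to0$.*

Let $0<\varepsilon\le\sigma/4$. By (3.2), Lemma 2.3 applies with $p=x^*$ and $q=Bx^*$; let $M$ be the resulting constant. Strong monotonicity, (3.7) and (2.3) give
$$\begin{aligned}-\langle g,x_{n+1}-x^*\rangle&\le Le_nd_{n+1}-\sigma d_{n+1}^2+\langle Bx^*,x^*-x_{n+1}\rangle\\ &\le\Big(\frac\sigma4d_{n+1}^2+\frac{L^2}\sigma e_n^2\Big)-\sigma d_{n+1}^2+\big(\varepsilon+\varepsilon d_{n+1}^2+ML^2e_n^2\big)\\ &\le-\frac\sigma2d_{n+1}^2+\varepsilon+L^2\Big(M+\frac1\sigma\Big)e_n^2.\end{aligned}$$
Choose $m$ so that $2\alpha_nL^2(M+1/\sigma)\le c$ for all $n\ge m$. For these $n$, the term $-ce_n^2$ in (3.4) absorbs the last term above, leaving
$$(1+\sigma\alpha_n)d_{n+1}^2\le d_n^2+2\varepsilon\alpha_n.$$
Equivalently, $d_{n+1}^2-2\varepsilon/\sigma\le(d_n^2-2\varepsilon/\sigma)/(1+\sigma\alpha_n)$. Iterating, we obtain
$$d_{n+1}^2\le\frac{2\varepsilon}\sigma+\frac{d_m^2}{\prod_{k=m}^n(1+\sigma\alpha_k)},\qquad n\ge m.$$
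The product tends to infinity because $\sum_k\alpha_k=\infty$. As $\varepsilon$ can be arbitrarily small, $d_n\to0$. Finally, $\|y_n-x^*\|\le\|u_n-x^*\|\le d_n$ by (3.5). □

**Corollary 3.2** (Rodjanadid [5, Theorem 3.1])**.** *Theorem 3.1 remains true when $\gamma\rho<\mu\eta$ is replaced by*
$$0<\mu<\frac{2\eta}{\kappa^2},\qquad0<\gamma\rho<\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$

*Proof.* There is nothing to prove if $C$ is a single point. Otherwise $\eta\le\kappa$, so $(1-\tau)^2=1-2\mu\eta+\mu^2\kappa^2\ge(1-\mu\eta)^2$. Hence $\gamma\rho<\tau\le\mu\eta$, and Theorem 3.1 applies. □

This contains the full theorem of [5]. That theorem also assumes $f(C)\subset C$, $r_n\le2\delta$, $\liminf_n\beta_n>0$, $r_{n+1}-r_n\to0$, $\lambda_{n+1,i}-\lambda_{n,i}\to0$, and a coercivity or boundedness condition, called (B1) or (B2) there. None of these is needed above.

**Remark 3.3.** Suppose that each $T_i$ maps $C$ into $C$, and apply $P_C$ to the right-hand side of the last line of (3.1). The resulting scheme is defined for every $x_1\in C$, and the conclusion of Theorem 3.1 still holds. Indeed, $\langle z-\alpha_ng-x_{n+1},x_{n+1}-x^*\rangle\ge0$, so (3.6) holds with $\le$ in place of $=$. The rest of the proof is unchanged.

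**Example 3.4.** The sequences
$$\alpha_n=\frac1{n+1},\qquad\beta_n=0,\qquad r_n=\frac{2+(-1)^n}2\,\delta,\qquad\lambda_{n,i}=\frac{2+(-1)^n}4$$
are admissible in Theorem 3.1. The last three violate the conditions of [5].
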